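# HOW MANY CANDIDATES DOES A PARAMETRIC VARIATIONAL INEQUALITY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized solvers for parametric variational inequalities (PVIs) propose several candidates and keep the best. The candidates come either from a generative sampler or from a predictor with several deterministic heads. We determine, up to an iterated logarithm, how many heads it takes to replace a sampler when Lipschitz constants must be polynomial and the guarantee must hold at every instance. With $n$ decision variables and $p$ parameters, one random draw suffices with high probability. Deterministically, $\Omega(\min\{n,p\})$ heads are necessary, and $\min\{p+1,O(n\log p)\}$ are sufficient, where the logarithm can be iterated any fixed number of times. The upper bound needs no monotonicity and no regularity of the solution map. The lower bound holds even when every instance has a unique solution. For $m\times m$ bimatrix games at inverse-polynomial accuracy, the answer is $\widetilde\Theta(m)$ heads, although the games have $2m^2$ parameters.

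## 1 Introduction

A learned solver for a family of variational inequalities maps an instance $w\in\mathbb R^p$ to a decision $x\in\mathbb R^n$. A single continuous map often cannot do this, because solution branches appear and disappear as $w$ varies. One remedy is to train several heads (Sharony et al., 2024). Another is to learn a distribution and sample from it (Liang & Chen, 2024).

Anonymous (2027), our starting point, develops the second remedy for PVIs and compares the two experimentally under best-of-$M$ selection. Its analysis takes a Wasserstein-Lipschitz solution distribution as given, and its bounds grow with the Lipschitz constants of the model. This leaves a basic question open. *Among models with moderate Lipschitz constants, how much does sampling gain over deterministic prediction?*

Rounding the parameter to shifted grids gives $p+1$ heads, and no rounding of $\mathbb R^p$ has smaller multiplicity. One might therefore expect the gain to be of order $p$. We show that it is also capped, essentially, by the number of decision variables. Let $M_C(n,p)$ be the worst-case number of heads needed when Lipschitz constants are bounded by the $C$-th power of the problem size (Section 4). For every sufficiently large integer $C$,

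$$
\frac{\min\{n,p\}}{72C}\;\le\;M_C(n,p)\;\le\;\min\big\{p+1,\;7n\lceil\log_2(p+2)\rceil\big\}. \tag{1}
$$

**Contributions.** (i) We compress any $K$-head approximate fixed-point solver to $O(n\log(2+K/n))$ heads, losing only a polynomial factor in its Lipschitz constant. This is the main technical result. (ii) We prove a nearly matching lower bound, and show that $M_C(n,p)=p+1$ when $n\ge19Cp^2$. (iii) We separate samplers from multi-head predictors on bimatrix games whose payoffs are affine in the parameter.

## 2 Related Work

**Learning set-valued solution maps.** Liang & Chen (2024) and Anonymous (2027) bound the error of a sampler trained on a given solution distribution. Jore & Liu (2026) represent maps with finitely many locally Lipschitz branches by recurrent dynamics, and obtain selectors that are locally Lipschitz almost everywhere. We assume neither a target distribution nor a branch decomposition. Kumabe & Yoshida (2023) use randomization to obtain Lipschitz algorithms for graph problems.

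**Rounding and replicability.** The closest quantitative results concern rounding. Lists of size $p+1$ are necessary and sufficient for replicable estimation in $\mathbb R^p$ (Dixon et al., 2023; see also Chase et al., 2023). Shifted rounding goes back at least to Saks & Zhou (1999). Theorem 4.1 adapts these known constructions and serves as our baseline. Theorem 4.2 gets below $p+1$ by using the fixed-point structure of a VI.

**Topological complexity.** Smale (1987) counted the continuous local solvers needed to find polynomial roots, with no bound on their sensitivity. Vassiliev (2011) states a logarithmic lower bound for real polynomials of odd degree, with error measured by distance to a root. We measure residuals and do not use that bound. Readers should note a tension: on compact coefficient sets, Theorem 4.2-(b) applied to a mollified sign of the polynomial would give a smaller count.

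**Borrowed techniques.** Our deflection map is motivated by the fixed-point transfer of Dold (1976). Lemma B.3 is a random-coding argument of the kind used in list decoding (Elias, 1991). The lower bound combines iterated folding (Telgarsky, 2016) with a volume argument in the style of Besicovitch (1952). The embedding into games follows Daskalakis et al. (2009) and Chen et al. (2009).

## 3 Problem Setup and Compression Method

**Approximate solutions.** Let $\mathcal W\subseteq\mathbb R^p$ be any nonempty set. Instance $w$ has an operator $F_w:\mathbb R^n\to\mathbb R^n$, a feasible set $\mathcal X_w$, and a gap function $G_w(x)\triangleq\sup_{y\in\mathcal X_w}F_w(x)^\top(x-y)$. Using the two criteria of Anonymous (2027), we call $x$ an *$\varepsilon$-solution* if

$$d(x,\mathcal X_w)\le\varepsilon\quad\text{and}\quad|G_w(x)|\le\varepsilon.$$

Norms are Euclidean unless stated otherwise.

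**Multi-head solvers.** For $\Lambda\ge1$, an *$(M,\Lambda,\varepsilon)$-solver* consists of at most $M$ maps $x_i:\mathcal W\to\mathbb R^n$, each $\Lambda$-Lipschitz, such that for every $w$ some $x_i(w)$ is an $\varepsilon$-solution. The index of the successful head may depend on $w$ arbitrarily. The definition covers multi-head networks, ensembles, and flows run from $M$ frozen noise vectors.

**Compressing a solver.** Score each of $K$ heads by its accuracy. If the top few scores contain a gap, a few Lipschitz heads can carry a good candidate. The obstacle is a near-tie among many heads, which no small continuous perturbation of the scores can always prevent.

We perturb the scores through a control vector $s$ with $J\approx\log_2(K/n)$ blocks of $n$ coordinates. A random code ensures that the controls producing large ties form fewer than $2^J$ clusters. We then set one block at a time, halving the bound on the number of nearby clusters.

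Each step must dodge a moving cluster, and Brouwer's theorem says that a bounded continuous dodge sometimes fails. We build the dodge from the VI itself, so that *when it fails, the position of the cluster solves the VI*. One extra head per block reports that position. The position is locally constant in the earlier blocks, so Lipschitz constants add across steps instead of multiplying.

## 4 Theoretical Analysis

We use only the operator and feasible-set assumptions of Anonymous (2027), normalized with one constant $L\ge1$. Let $\mathbb B$ be the closed unit ball. *The theorems are proved in Appendix A, using the lemmas in Appendix B.*

- **A1 Operator regularity.** Each $F_w$ is $L$-Lipschitz. For $x\in\mathbb B$, we have $\|F_w(x)\|\le L$, and $w\mapsto F_w(x)$ is $L$-Lipschitz.
- **A2 Feasible-set regularity.** Each $\mathcal X_w\subseteq\mathbb B$ is nonempty, compact and convex, and $d_H(\mathcal X_w,\mathcal X_{w'})\le L\|w-w'\|$.

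For $\varepsilon\in(0,1)$, put $N\triangleq2npL/\varepsilon$. Define $M_C(n,p)$ as the least $M$ such that, for all $L$ and $\varepsilon$, every PVI of these dimensions satisfying A1–A2 has an $(M,N^C,\varepsilon)$-solver. Exponents written $O(1)$ are absolute constants.

### 4.1 Sampling Guarantee

**Theorem 4.1.** *Under A1–A2, the following hold:*

(a) ***One draw.*** *For every $\delta\in(0,1)$ there is an $(N/\delta)^{O(1)}$-Lipschitz generator $T:\mathcal W\times\mathbb R^n\to\mathbb R^n$ with the following property. For every $w$, the point $T(w,X_0)$ is an $\varepsilon$-solution with probability at least $1-\delta$ over $X_0\sim\mathcal N(0,I)$.*

(b) ***Deterministic baseline.*** *There is a $(p+1,N^{O(1)},\varepsilon)$-solver.*

### 4.2 Compression Guarantee

Write $\log^{(t)}$ for the $t$-fold iterate of $\max\{1,\log_2(\cdot)\}$.

**Theorem 4.2 (Compression).** *Assume A1–A2 and let $M=7n\lceil\log_2(1+(p+1)/n)\rceil$. Then:*

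(a) ***Near-linear number of heads.*** *There is an $(M,N^{O(1)},\varepsilon)$-solver.*

(b) ***Iterated bound.*** *For every integer $t\ge1$ there is a $(C_tn\log^{(t)}p,\,N^{C_t},\,\varepsilon)$-solver, where $C_t$ depends only on $t$.*

(c) ***Sparse solution distribution.*** *There are probability measures $\mu_w$, each supported on at most $M$ $\varepsilon$-solutions of instance $w$, such that $\mathbb W_1(\mu_w,\mu_{w'})\le N^{O(1)}\|w-w'\|$.*

By part (c), the Wasserstein-Lipschitz assumption of Anonymous (2027) can always be met with approximate labels and few atoms.

### 4.3 Lower Bound

**Theorem 4.3 (Cost of Determinism).** *The following hold:*

(a) ***Heads versus sensitivity.*** *Let $b\ge2$ and $1\le q\le\min\{n,p\}$ be integers. There is a PVI on $\mathcal W=[0,1]^p$ satisfying A1–A2 with $L=3bn$, with a fixed feasible set and a unique solution for each $w$, for which every $(M,\Lambda,1/64)$-solver with $M\le q$ satisfies*
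$$100\,b\,n^2\Lambda\;\ge\;b^{\lfloor n/q\rfloor(q-M+1)/q}.$$

(b) ***Linear bound.*** *For every integer $C\ge1$, $M_C(n,p)\ge\min\{n,p\}/(72C)$.*

(c) ***Exact threshold.*** *If also $n\ge19Cp^2$, then $M_C(n,p)\ge p+1$.*

Together with Theorems 4.1 and 4.2, this proves (1). Since the hard instances have unique solutions, the advantage of sampling does not require multiple equilibria.

## 5 Application to Bimatrix Games

Let $\mathcal W$ be the set of all $m\times m$ games $(A,B)$ with payoffs in $[-1,1]$, where $m\ge2$. In this section heads output mixed-strategy profiles, and accuracy means Nash gap, the sum of the two players' regrets.

**Theorem 5.1 (Bimatrix Games).** *The following hold:*

(a) ***Upper bounds.*** *There is an $(O(m\log m),(m/\varepsilon)^{O(1)},\varepsilon)$-solver. There is also an $(m/(\varepsilon\delta))^{O(1)}$-Lipschitz generator for which, on each game, one draw has Nash gap at most $\varepsilon$ with probability at least $1-\delta$.*

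(b) ***Lower bound.*** *Every $(M,\Lambda,(20m)^{-5})$-solver satisfies $200\,m^3\Lambda\ge2^{\lfloor m/(8M)\rfloor/2}$.*

Thus $\widetilde\Theta(m)$ heads are necessary and sufficient for polynomial sensitivity at this accuracy. Any fixed number of heads needs sensitivity $2^{\Omega(m)}$. The hard games depend affinely on $2M$ parameters, the form used in the game benchmark of Anonymous (2027).

## 6 Conclusion

At polynomial sensitivity, replacing one random draw takes about $\min\{n,p\}$ deterministic heads in the worst case. The separation concerns guarantees at every instance. For a fixed distribution over instances, freezing a suitable noise vector preserves the average success rate. Our upper bounds establish existence and do not provide efficient training or evaluation.

**Future work.** It remains open whether the iterated logarithm can be removed at polynomial sensitivity. It is also open whether $\mathrm{poly}(n,L/\varepsilon)$ heads can have Lipschitz constants $\mathrm{poly}(n,L/\varepsilon)$ with no dependence on $p$.

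## A Proofs of Main Theorems

In the appendices, $|\cdot|$ is the maximum norm and $[\,\cdot\,]_a^b$ is coordinatewise clipping to $[a,b]$. The parameter $w$ always carries the Euclidean norm. In Lemmas B.1–B.5, Lipschitz constants use the maximum norm for all other vectors unless stated otherwise.

Put $\eta=\varepsilon/(12L\sqrt n)$. Lemma B.1 provides maps $f_w:\mathbb R^n\to[-1,1]^n$ and a constant $1\le\ell\le N^{O(1)}$ such that

$$|f_w(x)-f_{w'}(x')|\le\ell\,(\|w-w'\|+|x-x'|), \tag{2}$$

$$\operatorname{res}_w(x)\triangleq|x-f_w(x)|\le\eta\quad\Longrightarrow\quad x\text{ is an }\varepsilon\text{-solution}. \tag{3}$$

A *$(K,\Lambda,\alpha)$-list* consists of at most $K$ maps $x_i:\mathcal W\to[-2,2]^n$, each $\Lambda$-Lipschitz into the maximum norm, with $\min_i\operatorname{res}_w(x_i(w))\le\alpha$ for all $w$. If $\alpha\le\eta$, it is a $(K,\sqrt n\Lambda,\varepsilon)$-solver.

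### A.1 Proof of Theorem 4.1

*Proof.* (a). Take the maps $x_0,\dots,x_{K-1}$ of Lemma B.2 with $K=\lceil2p/\delta\rceil$ and $\alpha=\eta$. Let $\omega_a$ be the trapezoid supported on $[a/K,(a+1)/K]$ that equals 1 except on two end intervals of length $\delta/(4K)$. With $\Phi$ the standard normal distribution function, set

$$T(w,z)=\sum_a\omega_a(\Phi(z_1))\,x_a(w).$$

This map is $(N/\delta)^{O(1)}$-Lipschitz. Since $\Phi(z_1)$ is uniform for Gaussian $z$, the success probability is at least $(1-p/K)(1-\delta/2)\ge1-\delta$.

(b). Apply Lemma B.2 with $K=p+1$ and $\alpha=\eta$. □

### A.2 Proof of Theorem 4.2

*Proof.* (a). Lemma B.2 gives a $(p+1,N^{O(1)},\eta/4)$-list. Lemma B.5 turns it into an $(M,N^{O(1)},\eta/2)$-list.

(b). Start at accuracy $\eta/2^t$ and apply Lemma B.5 $t$ times, skipping any application that would not shorten the list. Each application replaces $K/n$ by at most $7\lceil\log_2(1+K/n)\rceil$. It multiplies the Lipschitz constant by at most $(2^tN)^{O(1)}$.

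(c). For the list in (a), let $g_i(w)=[\,2-2\operatorname{res}_w(x_i(w))/\eta\,]_0^1$. Let $\mu_w$ give mass $g_i/\sum_jg_j$ to $x_i(w)$. By (3), every atom is an $\varepsilon$-solution. Since $\sum_jg_j\ge1$, the masses are $N^{O(1)}$-Lipschitz. Moving the atoms first and then redistributing mass within $[-2,2]^n$ gives the Wasserstein bound. □

### A.3 Proof of Theorem 4.3

*Proof.* (a). Let $r=\lfloor n/q\rfloor$ and $Z(t)=d(2b(t-\tfrac14),2\mathbb Z)$. Index $qr$ of the coordinates by $(i,j)\in[q]\times[r]$, and write $x_{i,0}=w_i$. With feasible set $[0,1]^n$, define

$$F_w(x)_{i,j}=x_{i,j}-Z(x_{i,j-1}),$$

and let $F_w(x)_k=x_k$ on the remaining coordinates.

The point $x-F_w(x)$ is always feasible, so $G_w(x)\ge\|F_w(x)\|^2$ on all of $\mathbb R^n$. Hence the only solution is the unique zero of this triangular system. Also, a gap of at most $1/64$ forces $|F_w(x)|\le1/8$.

Rescale to the feasible set $[0,n^{-1/2}]^n$ and the operator $\sqrt n\,F_w(\sqrt n\,\cdot)$. This preserves gaps, and A1–A2 hold with $L=3bn$. Multiply the heads of a solver by $\sqrt n$, fix the last $p-q$ parameters, and apply Lemma B.6. The claim follows from $q^{3/2}\sqrt n\le n^2$.

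(b). Take $b=2np$. Then $N=192nb^2\le b^{10}$ and $100bn^2\le b^8$. If $\Lambda\le N^C$ and $M\le q$, part (a) gives

$$\lfloor n/q\rfloor\,(q-M+1)/q\le18C. \tag{4}$$

Choose $q=\min\{p,\lfloor n/(36C)\rfloor\}$. If $1\le M\le q$, then (4) gives $M\ge q/2+1$. Otherwise $M\ge q+1$, which includes the case $q=0$. In both cases $M\ge(q+1)/2\ge\min\{n,p\}/(72C)$.

(c). Choose $q=p$. If $M\le p$, the left side of (4) is at least $19C$, a contradiction. □

### A.4 Proof of Theorem 5.1

*Proof.* (a). On $\Delta_m\times\Delta_m$, the operator $(\xi,\zeta)\mapsto-(A\zeta,B^\top\xi)$ has VI gap equal to the Nash gap. After rescaling, A1–A2 hold with $n=2m$, $p=2m^2$ and $L=m^{O(1)}$. The gap is $m^{O(1)}$-Lipschitz within unit distance of the feasible set. Apply Theorems 4.1 and 4.2 at accuracy $\varepsilon/m^{O(1)}$, and project the outputs onto the simplices.

(b). We may assume $M\le m/8$. Put $k=\lfloor m/2\rfloor$, $q=2M$ and $r=\lfloor m/(8M)\rfloor$, so that $2qr\le k$. The function

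$$Z(t)=\big[4t-1-2[4t-2]_0^1\big]_0^1$$

satisfies the hypotheses of Lemma B.6 with $b=2$.

*The circuit.* Introduce $k$ variables $z_v$, each with an affine form $a_v(w,z)$. For every $(i,j)\in[q]\times[r]$ there are two variables:

- $y_{i,j}$, with form $4x_{i,j-1}-2$;
- $x_{i,j}$, with form $4x_{i,j-1}-1-2y_{i,j}$.

Here $x_{i,0}=w_i\in[0,1]$. Any remaining variables have form 0. If

$$|z_v-[a_v]_0^1|\le1/24\quad\text{for all }v, \tag{5}$$

then $|x_{i,j}-Z(x_{i,j-1})|\le1/8$ for all $i,j$.

*The game.* Both players have actions $(v,0)$ and $(v,1)$ for each $v$. Let $\xi,\zeta$ be their strategies, with marginals $X_v=\xi_{v,0}+\xi_{v,1}$ and $Y_v=\zeta_{v,0}+\zeta_{v,1}$. Set $z_v=k\xi_{v,1}$ and $\gamma=1/(1000k^3)$. The utilities

$$u_1=\sum_vX_vY_v+\gamma\sum_v\xi_{v,1}(\zeta_{v,1}-\zeta_{v,0}),$$

$$u_2=-\sum_vX_vY_v+\gamma\sum_v\zeta_{v,1}\,(a_v(w,z)-z_v)$$

are affine in each strategy and in $w$. They therefore define an affine family of bimatrix games. We claim that a Nash gap of at most $\varepsilon_0=\gamma/(200k^2)$ implies (5).

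The second terms of $u_1$ and $u_2$ are bounded in absolute value by $\gamma$ and $8k\gamma$. The gap in the zero-sum part therefore satisfies $\max_vY_v-\min_vX_v\le19k\gamma$. Since $\max_vY_v\ge1/k\ge\min_vX_v$ and each marginal sums to one, all $kX_v$ and $kY_v$ lie in $[0.98,1.02]$.

Suppose $z_v<[a_v]_0^1-1/24$. Then $a_v-z_v>1/24$ and $z_v<23/24$. Player 2 can move its mass from $(v,0)$ to $(v,1)$, so $\zeta_{v,0}\le24\varepsilon_0/\gamma\le0.12/k$. Thus $\zeta_{v,1}-\zeta_{v,0}\ge1/(2k)$. The same deviation for player 1 gives $k\xi_{v,0}\le0.01$. Hence $z_v\ge0.97$, a contradiction.

Suppose $z_v>[a_v]_0^1+1/24$. Since $z_v\le1.02$, we have $[a_v]_0^1<1$, so $a_v-z_v<-1/24$. The opposite deviations give $z_v\le0.01$, again a contradiction. This proves (5).

*Applying Lemma B.6.* Halve the payoffs to place them in $[-1,1]$, and duplicate one action per player if $m$ is odd. The map from $w$ to the game is 1-Lipschitz. Reading $z$ from a profile, after merging duplicates, is $m$-Lipschitz. Finally, $(20m)^{-5}\le\varepsilon_0/2$. Lemma B.6 gives $200q^{3/2}m\Lambda\ge2^{r/2}$, and $q\le m$ completes the proof. □

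## B Supplementary Technical Lemmas

### B.1 Reduction to Fixed Points

**Lemma B.1.** *Under A1–A2, there are maps $f_w:\mathbb R^n\to[-1,1]^n$ satisfying (2) and (3) with $\ell\le N^{O(1)}$.*

*Proof.* Let $\bar x$ be the projection of $x$ onto $\mathbb B$, and set $\varphi_w(x)=\Pi_{\mathcal X_w}(\bar x-F_w(\bar x)/L)$. This map is 2-Lipschitz in $x$ in the Euclidean norm.

Let $a,a'$ be the projections of a point $z$, with $\|z\|\le2$, onto $\mathcal X_w,\mathcal X_{w'}$. By the projection inequality, both $(z-a)^\top(a'-a)$ and $(z-a')^\top(a-a')$ are at most $3d_H(\mathcal X_w,\mathcal X_{w'})$. Adding gives $\|a-a'\|^2\le6L\|w-w'\|$. With $\lambda=1+3L/(2\eta)$, it follows that

$$\|\varphi_w(x)-\varphi_{w'}(x)\|\le\|w-w'\|+\sqrt{6L\|w-w'\|}\le\lambda\|w-w'\|+\eta.$$

Define $f_w(x)_i=\inf_{w'}\{\varphi_{w'}(x)_i+\lambda\|w-w'\|\}$. Then $f_w$ takes values in $[-1,1]^n$ and $|f_w-\varphi_w|\le\eta$. Moreover, (2) holds with $\ell=\max\{\lambda,2\sqrt n\}$.

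Suppose $\operatorname{res}_w(x)\le\eta$. Put $a=\varphi_w(x)\in\mathcal X_w$ and $t=2\eta\sqrt n=\varepsilon/(6L)$. Each of $\|x-a\|$, $\|\bar x-a\|$ and $\|x-\bar x\|$ is at most $t$, and $\|F_w(x)\|\le2L$. For $y\in\mathcal X_w$,

$$F_w(x)^\top(x-y)=F_w(\bar x)^\top(a-y)+(F_w(x)-F_w(\bar x))^\top(a-y)+F_w(x)^\top(x-a).$$

Each term is at most $2Lt$, the first by the projection inequality. Hence $G_w(x)\le\varepsilon$. Taking $y=a$ gives $G_w(x)\ge-2Lt$. Finally, $d(x,\mathcal X_w)\le t$. □

### B.2 Shifted Grids

**Lemma B.2.** *Let $K\ge p+1$ and $\alpha\in(0,1)$. There are $K$ maps $\mathcal W\to[-1,1]^n$, each $(2K\ell\sqrt p/\alpha)$-Lipschitz, such that at every $w$ at least $K-p$ of them have residual at most $\alpha$.*

*Proof.* Put $t=\alpha/(\ell\sqrt p)$. For $a=0,\dots,K-1$, the cubes of class $a$ are

$$t\Big(z+\tfrac aK\mathbf 1+\big[\tfrac1{2K},1-\tfrac1{2K}\big]^p\Big),\qquad z\in\mathbb Z^p.$$

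Each coordinate of $w$ excludes it from at most one class. So $w$ lies in cubes of at least $K-p$ classes.

In each cube meeting $\mathcal W$, choose an instance $w'$ and a fixed point of $f_{w'}$, which exists by Brouwer's theorem. By (2), that point has residual at most $\alpha$ for all instances in the cube. Distinct cubes of one class are at least $t/K$ apart, so each class defines a $(2K/t)$-Lipschitz partial map. A real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934). Extend each coordinate and clip. □

### B.3 A Perturbation With Few Large Ties

Call a collection of points *separated* if their pairwise distances in $|\cdot|$ are at least 1. Write $g_{(1)}\ge g_{(2)}\ge\cdots$ for the ordered entries of a vector $g$.

**Lemma B.3.** *Let $d,K,Q$ be positive integers with $6d\le K\le dQ$. Let $R\ge1$ and $\sigma=1/(200RK^5)$, and write $\operatorname{sp}(g)=g_{(1)}-g_{(6d)}$. There is a $d$-Lipschitz map $h:\mathbb R^d\to[0,\frac14]^K$ such that, for every $g\in[0,1]^K$, the set*

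$$\{s:|s|\le R,\ \operatorname{sp}(g+h(s))\le\sigma\}$$

*contains no $Q$ separated points.*

*Proof.* Let $\xi_{i,z}$, for $i\in[K]$ and $z\in\mathbb Z^d$, be independent and uniform on $[0,\frac14]$. Set

$$h_i(s)=\int_0^1\xi_{i,\lfloor4s+t\mathbf 1\rfloor}\,\mathrm dt.$$

This map has three properties.

- The floors for $s$ and $s'$ differ on a set of $t$ of measure at most $4d|s-s'|$. So $h$ is $d$-Lipschitz.
- Each $h_i(s)$ is a convex combination of at most $d+1$ of the variables, one of which has weight at least $1/(d+1)$. So its density is at most $8d$.
- Points at distance at least $\frac12$ use disjoint variables, as do different indices $i$.

Suppose the conclusion fails for $g$ and $s_1,\dots,s_Q$. Let $\lambda_l$ be the largest entry of $g+h(s_l)$, and let $I_l$ index its $6d$ largest entries. Round $g$ and each $\lambda_l$ down to multiples of $\sigma$. Round each $s_l$ toward zero to $(\sigma/d)\mathbb Z^d$. The rounded points are at least $\frac12$ apart, and the rounded data satisfy

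$$|g_i+h_i(s_l)-\lambda_l|\le4\sigma\qquad(l\in[Q],\ i\in I_l).$$

For fixed rounded data, these are $6dQ$ independent events, each of probability at most $64d\sigma$. There are at most $(2/\sigma)^K\le(2/\sigma)^{dQ}$ choices of $g$. For each $l$, there are at most $K^{6d}(3Rd/\sigma)^d(2/\sigma)$ choices of $(I_l,s_l,\lambda_l)$. Using $d\le K/6$, the probability of failure is at most

$$\big(12Rd\,(64Kd)^6\sigma^3\big)^{dQ}\le\big(2\cdot11^6RK^{13}\sigma^3\big)^{dQ}<1.\qquad\square$$

### B.4 Avoiding Ties or Finding a Solution

**Lemma B.4.** *Let $J\ge1$, $d=nJ$, $R=100^J$ and $\alpha\in(0,1)$. Let $\beta:\mathcal W\times\mathbb R^d\to[0,\infty)$ be $\Lambda$-Lipschitz in $w$. Suppose that, for every $w$, the set $\{s:|s|\le R,\ \beta(w,s)\le R\}$ contains no $2^J$ separated points.*

*Put $\Lambda_1=7\ell(R+\Lambda)/\alpha$. Then there are $J\Lambda_1$-Lipschitz maps $s^J:\mathcal W\to\mathbb R^d$ and $y_1,\dots,y_J:\mathcal W\to[-2,2]^n$ such that, for every $w$,*

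$$\beta(w,s^J(w))\ge1\qquad\text{or}\qquad\min_j\operatorname{res}_w(y_j(w))<\alpha.$$

*Proof.* **Step 1: The deflection map.** For $u\in\mathbb R^n$, let $e=u-f_w(u)$ and

$$\tau_w(u)=f_w(u)-[e/\alpha]_{-1}^1.$$

Then $|\tau_w|\le2$, and $\tau$ satisfies (2) with constant $3\ell/\alpha$. We have $u-\tau_w(u)=e+[e/\alpha]_{-1}^1$, and the two terms agree in sign coordinatewise. Therefore

$$\operatorname{res}_w(u)\ge\alpha\quad\Longrightarrow\quad|u-\tau_w(u)|\ge1. \tag{6}$$

**Step 2: Distance to $k$ bad points.** Define

$$D_k(w,s)=\inf_{c_1,\dots,c_k\text{ separated}}\ \max_l\ \max\{|c_l-s|,\ \beta(w,c_l)\}.$$

This function is 1-Lipschitz in $s$ and $\Lambda$-Lipschitz in $w$. Also $D_1\le\beta$, and $D_{2^J}(w,0)\ge R$ by hypothesis.

Suppress $w$. If both $|v-s|+D_k(v)$ and $|v'-s|+D_k(v')$ are less than $D_{2k}(s)$, then

$$|v-v'|\le D_k(v)+D_k(v')+1. \tag{7}$$

Otherwise, nearly optimal $k$-tuples for $v$ and $v'$ would together form a separated $2k$-tuple. Its value at $s$ would be less than $D_{2k}(s)$, which is impossible.

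**Step 3: A locally constant center.** Fix $j\in[J]$, and put $k=2^{J-j}$ and $\rho=100^{J-j}\ge1$. Define $c(w,s)\in\mathbb R^d$ by

$$c(w,s)_i=\max_{|v-s|\le50\rho}\{v_i-2D_k(w,v)\}.$$

It is $2\Lambda$-Lipschitz in $w$. For fixed $w$, consider the open set

$$U_w=\{s:D_k(s)<10\rho,\ D_{2k}(s)>95\rho\}.$$

Let $s\in U_w$, and let $v$ be a maximizer for coordinate $i$. Comparing $v$ with $s$ gives $D_k(v)\le D_k(s)+|v-s|/2$. Hence $|v-s|+D_k(v)<85\rho$, and (7) applies to $v$ and $s$. Combining the two inequalities yields

$$|v-s|\le4D_k(s)+2<42\rho.$$

If $s,s'\in U_w$ are within $8\rho$ of each other, the maximizers for each are therefore admissible for the other. So *$c(w,\cdot)$ is locally constant on $U_w$.*

The center also locates nearby points where $D_k$ is small:

$$s\in U_w,\quad|v'-s|\le4\rho,\quad D_k(v')<\rho\quad\Longrightarrow\quad|v'-c(w,s)|<2\rho. \tag{8}$$

Indeed, $v'$ is admissible, so $c_i>v'_i-2\rho$. For a maximizer $v$, inequality (7) gives $c_i=v_i-2D_k(v)\le v'_i+D_k(v')+1<v'_i+2\rho$.

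**Step 4: Construction and Lipschitz bounds.** Split $\mathbb R^d$ into $J$ blocks of length $n$. Let $u(w,s)$ be block $j$ of $c(w,s)/(2\rho)$, and define

$$\theta(w,s)=\left[\frac{\min\{9\rho-D_k(w,s),\ D_{2k}(w,s)-96\rho\}}{4\rho}\right]_0^1,$$

$$V_j(w,s)=2\rho\,\theta\,\tau_w(u),\qquad Y_j(w,s)=\theta\,[u]_{-2}^2.$$

For fixed $w$, the closed support of $\theta$ lies in $U_w$, where $u$ is locally constant. Since $\theta$ is $1/(4\rho)$-Lipschitz in $s$, both $V_j$ and $Y_j$ are locally 1-Lipschitz in $s$ on all of $\mathbb R^d$. Hence they are globally 1-Lipschitz in $s$.

For fixed $s$, the Lipschitz constant of $V_j$ in $w$ is at most

$$\Lambda+2\rho\cdot\frac{3\ell}{\alpha}\Big(1+\frac\Lambda\rho\Big)\le\Lambda_1.$$

That of $Y_j$ is at most $2\Lambda\le\Lambda_1$.

Start from $s^0=0$. Obtain $s^j(w)$ from $s^{j-1}(w)$ by replacing block $j$, which is still zero, with $V_j(w,s^{j-1}(w))$. Set $y_j(w)=Y_j(w,s^{j-1}(w))$. By induction, $s^j$ and $y_j$ are $j\Lambda_1$-Lipschitz.

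**Step 5: Correctness.** Fix $w$ at which no $y_j(w)$ has residual below $\alpha$. We show by induction that

$$D_{2^{J-j}}(w,s^j(w))\ge100^{J-j}.$$

The case $j=0$ is in Step 2. For the inductive step, write $s=s^{j-1}(w)$ and $s'=s^j(w)$. Then $D_{2k}(s)\ge100\rho$ and $|s'-s|\le4\rho$.

If $D_k(s)>5\rho$, then $D_k(s')>\rho$, as required.

Otherwise $s\in U_w$ and $\theta=1$. If $\operatorname{res}_w(u)<\alpha$, then $|u|\le2$ and $y_j(w)=u$, contrary to the choice of $w$. So (6) applies, and comparing block $j$ gives

$$|s'-c(w,s)|\ge2\rho\,|\tau_w(u)-u|\ge2\rho.$$

By (8), $D_k(s')\ge\rho$.

At $j=J$ we obtain $\beta(w,s^J(w))\ge D_1(w,s^J(w))\ge1$. □

### B.5 Compression of a List

**Lemma B.5.** *Let $\Lambda\ge1$, $0<\alpha\le\frac12$ and $J=\lceil\log_2(1+K/n)\rceil$. If a $(K,\Lambda,\alpha)$-list exists, then so does a $\big(7nJ,\ (2K)^{O(1)}(\ell/\alpha)^2\Lambda,\ 2\alpha\big)$-list.*

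*Proof.* We may assume that $K>7nJ$ and, by repeating maps, that the list is $x_1,\dots,x_K$. Put $d=nJ$, $Q=2^J$ and $R=100^J\le(4K)^7$. Then $6d\le K\le dQ$, so Lemma B.3 supplies $h$ and $\sigma$.

Define scores

$$g_i(w)=[\,2-\operatorname{res}_w(x_i(w))/\alpha\,]_0^1.$$

They are $(3\ell\Lambda/\alpha)$-Lipschitz, and their maximum is 1. A positive score implies residual below $2\alpha$.

Apply Lemma B.4 to $\beta(w,s)=(R/\sigma)\operatorname{sp}(g(w)+h(s))$, which is $(6R\ell\Lambda/(\sigma\alpha))$-Lipschitz in $w$. Set

$$\hat g(w)=g(w)+h(s^J(w)).$$

The maps $\hat g$ and $y_j$ have a common Lipschitz constant $\Lambda_2\le K^{O(1)}(\ell/\alpha)^2\Lambda$. At every $w$, either some $y_j$ has residual below $\alpha$, or $\operatorname{sp}(\hat g(w))\ge\sigma/R$.

*The new heads.* Put $\sigma'=\sigma/(6dR)$. For $1\le k<6d$, let $\gamma_k=\hat g_{(k)}-\hat g_{(k+1)}$. When $\gamma_k(w)>0$, the set $I_k(w)$ indexing the $k$ largest entries is well defined. Set

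$$z_k(w)=[\gamma_k(w)/\sigma']_0^1\;x_{\min I_k(w)}(w),$$

with $z_k(w)=0$ when $\gamma_k(w)=0$. The new list consists of the maps $z_k$ and $y_j$. It has $6d-1+J\le7nJ$ members.

*Lipschitz bound.* Fix $w,w'$. If both gaps are positive and $I_k(w)=I_k(w')$, then

$$|z_k(w)-z_k(w')|\le(\Lambda+4\Lambda_2/\sigma')\|w-w'\|. \tag{9}$$

In all other cases,

$$\gamma_k(w)+\gamma_k(w')\le2|\hat g(w)-\hat g(w')|.$$

If one gap vanishes, this holds because order statistics are 1-Lipschitz. If the sets differ, take $i\in I_k(w)\setminus I_k(w')$ and $i'\in I_k(w')\setminus I_k(w)$. Then add the inequalities $\hat g_i(w)-\hat g_{i'}(w)\ge\gamma_k(w)$ and $\hat g_{i'}(w')-\hat g_i(w')\ge\gamma_k(w')$. Since $|z_k|\le2\gamma_k/\sigma'$, the bound (9) holds in these cases too.

*Accuracy.* Suppose no $y_j(w)$ has residual below $\alpha$. Then $\sum_k\gamma_k\ge6d\sigma'$. Let $k$ be the first index with $\gamma_k\ge\sigma'$. We have $\hat g_{(k)}\ge\hat g_{(1)}-6d\sigma'\ge\frac34$. Since $h\le\frac14$, every index in $I_k(w)$ has a positive score $g_i(w)$. Therefore $z_k(w)=x_{\min I_k(w)}(w)$ has residual below $2\alpha$. □

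### B.6 A Volume Bound for Folded Chains

**Lemma B.6.** *Let $b\ge2$, $r\ge1$ and $1\le M\le q$ be integers, and let $\Lambda\ge1$. Let $Z:\mathbb R\to[0,1]$ be $2b$-Lipschitz, with $Z(\frac14+\frac k{2b})=k\bmod2$ for $k=0,\dots,b$. For $w\in[0,1]^q$ and $x\in\mathbb R^{q\times r}$, put*

$$e(w,x)=\max_{i,j}|x_{i,j}-Z(x_{i,j-1})|,\qquad x_{i,0}=w_i.$$

*Suppose $x^1,\dots,x^M:[0,1]^q\to\mathbb R^{q\times r}$ are $\Lambda$-Lipschitz in the Euclidean norm, and $\min_ae(w,x^a(w))\le\frac18$ for all $w$. Then*

$$100\,b\,q^{3/2}\Lambda\ge b^{\,r(q-M+1)/q}.$$

*Proof.* **Step 1: Paths of approximate solutions are long.** Consider the open set

$$\Omega=\{(t_0,\dots,t_r):|t_j-Z(t_{j-1})|<\tfrac14\text{ for all }j\in[r]\}.$$

For a path in $\Omega$, a *crossing* of coordinate $j$ is a time interval with $t_j\le\frac14$ at one end and $t_j\ge\frac34$ at the other.

During a crossing of coordinate $j-1$, that coordinate takes the $b+1$ values $\frac14+\frac k{2b}$ at successive times, in increasing or decreasing order. At those times $t_j$ is alternately below $\frac14$ and above $\frac34$. So the crossing contains $b$ crossings of coordinate $j$ with disjoint interiors. By induction, every path in $\Omega$ from $\{t_0=0\}$ to $\{t_0=1\}$ has length at least $b^r/2$.

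Let $D(t)\in[0,\infty]$ be the infimum of the lengths of paths in $\Omega$ from $t$ to $\{t_0=0\}$. Put $\psi=\min\{1,2D/b^r\}$. Then $\psi$ is locally $(2/b^r)$-Lipschitz on $\Omega$. It equals 0 where $t_0=0$ and 1 where $t_0=1$.

**Step 2: A map onto the cube.** Put

$$\nu_a(w)=[\,3-16e(w,x^a(w))\,]_0^1,\qquad\lambda_a=\nu_a\Big/\sum_{a'}\nu_{a'}.$$

Each $\nu_a$ is $48b\Lambda$-Lipschitz, and the denominator is at least 1. Hence $\sum_a\|\nabla\lambda_a\|\le96Mb\Lambda$ almost everywhere.

The relatively open set $\{w:e(w,x^a(w))<\frac14\}$ contains the closed support of $\lambda_a$. On it, define

$$\Psi^a(w)_i=\psi\big(w_i,x^a_{i,1}(w),\dots,x^a_{i,r}(w)\big).$$

There $\Psi^a$ is locally $(4\Lambda/b^r)$-Lipschitz. Set $\Psi^a=0$ elsewhere.

The map $\Psi=\sum_a\lambda_a\Psi^a$ is a Lipschitz self-map of $[0,1]^q$ that sends each facet into itself. By the Poincaré–Miranda theorem it is onto. The area formula then gives $\int|\det\nabla\Psi|\ge1$.

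**Step 3: The Jacobian is nearly of low rank.** Almost everywhere,

$$\nabla\Psi=\sum_a\lambda_a\nabla\Psi^a+\sum_a\Psi^a(\nabla\lambda_a)^\top.$$

The first sum has operator norm at most $4\Lambda/b^r$. The second has norm at most $96Mb\Lambda\sqrt q$. It has rank at most $M-1$, because $\sum_a\nabla\lambda_a=0$.

Put $H=100bq^{3/2}\Lambda$. Every singular value of $\nabla\Psi$ is at most $H$, and at least $q-M+1$ of them are at most $H/b^r$. Therefore

$$1\le\int|\det\nabla\Psi|\le H^q\,b^{-r(q-M+1)},$$

which is the claim. □
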